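\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\newtheorem{assume}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\calX{\mathcal{X}}
\def\calH{\mathcal{H}}
\def\calF{\mathcal{F}}
\def\calP{\mathcal{P}}
\def\calQ{\mathcal{Q}}
\def\dd{\,\mathrm{d}}
\def\eps{\epsilon}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{When is MMD-Regularized Optimal Transport a Metric?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the marginal constraints of optimal transport by squared maximum mean discrepancy (MMD) penalties of weight $\lambda$ gives a convex program whose value $U_\lambda$ can be estimated at a dimension-free rate. Nath and Jawanpuria conjectured that this value defines a family of metrics, as the Hellinger--Kantorovich program does. We answer this question for the squared Euclidean cost and find that it depends on the kernel. For the Gaussian kernel, $\sqrt{U_\lambda}$ is never a metric, but $U_\lambda^{1/p}$ is one for an explicit dimension-free $p$. In each dimension $d\ge2$ the smallest such exponent is $2+\Theta(\log(1+\lambda^2))$. For the Laplace kernel and the energy distance in dimension $d\ge10$, no power of $U_\lambda$ is a metric. On the line, with the kernel $-|x-y|^r$, $0<r<2$, the square root is a metric exactly when $r\ge1$, and for $r=1$ it is a geodesic Hilbertian metric given in closed form. The result on the line rests on a new insertion theorem in fractional Sobolev spaces. Our examples also disprove a published metricity result for non-squared MMD penalties.
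\end{abstract}

\section{Introduction}
Optimal Transport (OT) is useful in machine learning largely because it turns a metric on data points into a metric on distributions. In applications the marginal constraints are often softened, either because the data are noisy or because only samples are available. With Kullback--Leibler penalties the metric property survives, and one obtains the Hellinger--Kantorovich family~\cite{LMS,CPSV}.

Nath and Jawanpuria~\cite{NJ} soften the constraints with squared MMD distances instead. The marginals then enter only through their kernel mean embeddings, which are easy to estimate in any dimension. Their paper closes with the conjecture that the optimal value again defines metrics. Two things make this hard to decide:
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item the optimal plans for $(\mu,\rho)$ and $(\rho,\nu)$ have different middle marginals. These may be close in MMD and yet have disjoint supports, so the plans cannot be glued.
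\item the Hellinger--Kantorovich theory lifts the problem to a cone, using that entropies are local and $1$-homogeneous. The squared MMD has neither property.
\end{itemize}

We study the smallest $p^*\ge2$ for which the $p^*$-th root of the optimal value is a metric. The exact analogue of the Hellinger--Kantorovich theorem is $p^*=2$, and a weaker form of the conjecture is $p^*<\infty$. We show that all three possibilities occur for standard kernels (Table~\ref{tab}):
\begin{enumerate}[noitemsep,topsep=0pt,leftmargin=*]
\item For the Gaussian kernel, which is the one used in~\cite{NJ}, the weak form is true and the exact analogue is false, for every weight and in every dimension. For $d\ge2$ we find the order of $p^*-2$ over the whole range of weights.
\item For rough kernels in high dimension, even the weak form is false.
\item On the line the exact analogue is true for an interval of power kernels, and we determine this interval.
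\end{enumerate}

\begin{table}[h]
\centering
\caption{The smallest $p^*\ge2$ for which $U_\lambda^{1/p^*}$ is a metric. Every row holds for all $\lambda>0$.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Kernel}&\textbf{Domain}&\textbf{Exponent}\\
\midrule
Lipschitz feature map& separable metric space&$p^*<\infty$\\
Gaussian&$\R^d$, $d\ge2$&$p^*-2\asymp\log(1+\lambda^2)$\\
Gaussian, Laplace, Mat\'ern&$\R^d$, $d\ge1$&$p^*>2$\\
Laplace, energy distance&$\R^d$, $d\ge10$&$p^*=\infty$\\
$-|x-y|^r$, $0<r<2$&$\R^d$, $d\ge4$&$p^*>2$\\
$-|x-y|^r$, $0<r<2$&$\R$&$p^*=2$ if and only if $r\ge1$\\
\bottomrule
\end{tabular}
\end{table}

A key observation is that the case $p^*=2$ is governed by the convexity of the squared kernel norm along solutions of the Hamilton--Jacobi equation. We turn a failure of this convexity into three probability measures that violate the triangle inequality. On the line we prove the convexity, and extend it from smooth solutions to arbitrary dual potentials through a double obstacle problem. The growth of $p^*$ has a different cause: three atoms on a parabola are determined by their moments up to order four, whereas three atoms on a line are not.

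\section{Background on OT and Kernel Embeddings}\label{sec:backg}
This section fixes notation. The letters $c,C$ denote positive constants that may change from line to line.

\subsubsection*{Optimal Transport}
Let $\calX$ be a separable metric space, with distance written $|x-y|$. A plan is a probability measure $\pi$ on $\calX\times\calX$, and $\pi_1,\pi_2$ are its marginals. The squared Wasserstein distance $W_2^2(\mu,\nu)$ is the infimum of $\int|x-y|^2\dd\pi$ subject to $\pi_1=\mu$, $\pi_2=\nu$. If the mass of $\pi$ is left free and the constraints are replaced by Kullback--Leibler penalties, the value is the square of the Gaussian Hellinger--Kantorovich metric~\cite{LMS}.

\subsubsection*{Kernel mean embeddings}
Let $k$ be a continuous kernel on $\calX$ with reproducing kernel Hilbert space $(\calH,\|\cdot\|)$ and feature map $\phi$. Let $\calP$ be the set of probability measures under which $\|\phi\|$ is integrable. For a signed measure $\zeta$ we write $m(\zeta)=\int\phi\dd\zeta$ and $\|\zeta\|_k=\|m(\zeta)\|$. Thus $\|\mu-\nu\|_k$ is the MMD, and $k$ is characteristic if $m$ is injective on $\calP$. On $\R^d$ we use two families of characteristic kernels.
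\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item An \emph{integrable kernel} is $k(x,y)=\psi(x-y)$, where $\psi$ is integrable and $S=\hat\psi>0$. Examples are the Gaussian kernel $\exp(-|x-y|^2/2\sigma^2)$ and the Mat\'ern kernel of order $r>0$, for which $S(\xi)\propto(\beta^2+|\xi|^2)^{-(d+r)/2}$ with $\beta>0$. Order $r=1$ is the Laplace kernel $\exp(-\beta|x-y|)$.
\item The \emph{power kernel} of order $r\in(0,2)$ is $\frac12(|x|^r+|y|^r-|x-y|^r)$. Here $S(\xi)\propto|\xi|^{-d-r}$. Order $r=1$ gives the energy distance~\cite{SSGF}.
\end{itemize}
In both families $\calH$ contains no non-zero constant. We put $\calF=\calH+\R$ and extend the inner product to $\calF$ by ignoring constants. With $a=1/S$,
\begin{equation}\label{eq:fourier}
\|\zeta\|_k^2=(2\pi)^{-d}\int|\hat\zeta|^2S\dd\xi,\qquad \|f\|^2=(2\pi)^{-d}\int|\hat f|^2a\dd\xi .
\end{equation}
The first formula holds for $\zeta$ of total mass zero. In the second, a Schwartz function $f$ lies in $\calF$ whenever the integral is finite~\cite[Chapter 10]{Wendland}.

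\section{Proposed Analysis}
For $\lambda>0$ and $\mu,\nu\in\calP$ define
\begin{equation}\label{eq:U}
U_\lambda(\mu,\nu)=\inf_{\pi}\ \int|x-y|^2\dd\pi+\lambda\|\pi_1-\mu\|_k^2+\lambda\|\pi_2-\nu\|_k^2,\qquad D_\lambda=\sqrt{U_\lambda},
\end{equation}
where $\pi$ ranges over plans with marginals in $\calP$. This is the population form of the simplified objective in~\cite[section 3.5]{NJ}, with equal kernels and weights on the two sides so that it is symmetric. The extra penalties on auto-covariance operators in~\cite{NJ} amount to replacing $k$ by a positive combination of $k$ and $k^2$.

The support of $\pi$ has to be left free. Suppose it were confined to $\operatorname{supp}\mu\times\operatorname{supp}\nu$, as in the finite program of~\cite{NJ}, and let $k$ be normalized. The value between $\delta_x$ and $\delta_y$ would then be $|x-y|^2$, while the value between either of them and their average would be at most $\lambda$. No power of such a quantity is a metric on $\R^d$.

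A diagonal plan and Minkowski's inequality give
\begin{equation}\label{eq:basic}
U_\lambda(\mu,\nu)\le\tfrac\lambda2\|\mu-\nu\|_k^2,\qquad |D_\lambda(\mu,\nu)-D_\lambda(\mu,\rho)|\le\sqrt\lambda\,\|\nu-\rho\|_k .
\end{equation}
In particular, for a normalized kernel, $n$ samples from each measure estimate $D_\lambda$ with expected error at most $2\sqrt{\lambda/n}$. Every kernel below is characteristic and satisfies $\|\phi(x)-\phi(y)\|\le\eta+C_\eta|x-y|$ for all $\eta>0$. Hence $U_\lambda(\mu,\nu)=0$ only if $\mu=\nu$, and only the triangle inequality is in question. Define
\[
p^*(\lambda)=\inf\{p\ge2:\ U_\lambda^{1/p}\text{ is a metric on }\calP\}\in[2,\infty].
\]
Then $U_\lambda^{1/p}$ is a metric for every finite $p\ge p^*$. All our lower bounds use the consequence
\begin{equation}\label{eq:quasi}
U_\lambda(\mu,\nu)\le2^{p-1}\big(U_\lambda(\mu,\rho)+U_\lambda(\rho,\nu)\big).
\end{equation}

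\subsection{Re-formulation as an Insertion problem}
Let $k$ be an integrable or a power kernel. Call a pair $(f_0,f_1)\in\calF^2$ \emph{$\tau$-admissible} if $f_1(y)-f_0(x)\le|x-y|^2/2\tau$ for all $x,y$. The following duality is standard.
\begin{lem}\label{lem:dual}
For every $\tau>0$, with the supremum taken over $\tau$-admissible pairs,
\[
\frac{U_\lambda(\mu,\nu)}{\tau}=\sup\ 2\int f_1\dd\nu-2\int f_0\dd\mu-\frac\tau\lambda\big(\|f_0\|^2+\|f_1\|^2\big).
\]
\end{lem}
\begin{proof}
For $z\in\calH^2$ let $\Phi(z)$ be the infimum of $\int|x-y|^2\dd\pi$ over plans with $(m(\pi_1),m(\pi_2))=z$. This function is convex, proper and non-negative, and $\Phi^*(f,g)=\sup_{x,y}\{f(x)+g(y)-|x-y|^2\}$. Its infimal convolution with $\lambda\|\cdot\|^2$ is convex and locally bounded. It therefore equals its biconjugate, which is the conjugate of $\Phi^*+\|\cdot\|^2/4\lambda$. Evaluate at $(m(\mu),m(\nu))$ and put $f=-2\tau f_0$ and $g-\Phi^*(f,g)=2\tau f_1$.
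\end{proof}

Suppose that for every $1$-admissible pair $(f_0,f_1)$ and every $t\in(0,1)$ one can insert a function $f\in\calF$ such that
\begin{equation}\label{eq:insert}
\begin{gathered}
(f_0,f)\text{ is $t$-admissible},\qquad(f,f_1)\text{ is $(1-t)$-admissible},\\
\|f\|^2\le(1-t)\|f_0\|^2+t\|f_1\|^2 .
\end{gathered}
\end{equation}
Use these two pairs in Lemma~\ref{lem:dual}, for $(\mu,\rho)$ and $(\rho,\nu)$ respectively, and add. The integrals against $\rho$ cancel, and taking the supremum over $(f_0,f_1)$ gives
\[
U_\lambda(\mu,\nu)\le U_\lambda(\mu,\rho)/t+U_\lambda(\rho,\nu)/(1-t).
\]
Minimizing over $t$ yields the triangle inequality for $D_\lambda$. Solutions of $\partial_\tau F+\frac12|\nabla F|^2=0$ give admissible pairs that leave no freedom in the choice of $f$. Along them, (\ref{eq:insert}) asks that $\|F_\tau\|^2$ be convex in $\tau$.

\subsection{Metrics from Smooth Kernels}
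We first show that the weak form of the conjecture holds for smooth kernels.
\begin{assume}\label{ass:lip}
The kernel is characteristic and $\phi$ is $L$-Lipschitz.
\end{assume}
\begin{assume}\label{ass:smooth}
$\calX=\R^d$ and $\|\phi\|\le1$. Along every unit-speed line, $\phi$ is twice continuously differentiable with $\|\phi''\|\le L^2$.
\end{assume}
\begin{thm}\label{thm:upper}
Put $\kappa=\lambda L^2$.
\begin{enumerate}[noitemsep,topsep=0pt,label=(\roman*)]
\item Under Assumption~\ref{ass:lip}, $p^*(\lambda)\le2\log_2(1+\sqrt{2+\kappa})$.
\item Under Assumptions~\ref{ass:lip}--\ref{ass:smooth}, $p^*(\lambda)\le2+2\log_2(1+5\kappa^2)$.
\end{enumerate}
\end{thm}
Appendix~\ref{app:upper} contains the proof. Part (i) is elementary and applies to non-standard domains. For part (ii) we mix the two plans, instead of gluing them, and stretch each displacement about its midpoint. The Gaussian kernel satisfies both assumptions with $L^2=\sqrt3/\sigma^2$. Hence $p^*\le2+2\log_2(1+15\lambda^2/\sigma^4)$ in every dimension.

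\subsection{Lower Bounds on the Exponent}
The next theorem shows that the excess of order $\lambda^2$ cannot be removed, however small $\lambda$ is.
\begin{thm}\label{thm:local}
Let $k$ be one of the following: (a) an integrable kernel on $\R^d$, $d\ge1$; (b) a power kernel with $d=1$ and $r<1$; (c) a power kernel with $d\ge3$ and $d+r>4$. Then there is $c>0$, depending on $k$ and $d$, such that
\[
p^*(\lambda)\ge2+\frac{c\lambda^2}{(1+\lambda)^5}\qquad\text{for all }\lambda>0.
\]
In particular $\sqrt{U_\lambda}$ is not a metric for any $\lambda>0$.
\end{thm}
The proof, in Appendix~\ref{app:local}, finds a Hamilton--Jacobi solution along which the squared norm is strictly concave for a short time, and builds three probability measures from it.

For large $\lambda$ the violation is much stronger. To cover non-squared penalties as well, let $U^{(q)}_\lambda$ be the value of (\ref{eq:U}) with all three squares replaced by $q$-th powers.
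\begin{thm}\label{thm:moment}
Let $d\ge2$.
\begin{enumerate}[noitemsep,topsep=0pt,label=(\roman*)]
\item Let $k$ be an integrable kernel with $S(\xi)\le C(1+|\xi|)^{-n}$ for some $n>10$, and let $q\in\{1,2\}$. There is $c>0$ such that, for all large $\lambda$, some probability measures $\mu,\rho,\nu$ on the unit ball satisfy
\[
U^{(q)}_\lambda(\mu,\nu)>\lambda^c\big(U^{(q)}_\lambda(\mu,\rho)+U^{(q)}_\lambda(\rho,\nu)\big).
\]
This remains true if $\pi$ may have any finite mass, and if $\calX$ is the closed unit ball.
\item Let $k$ be a Mat\'ern or power kernel of order $r<2$ with $d+r>10$. Then $p^*(\lambda)=\infty$ for every $\lambda>0$.
\end{enumerate}
\end{thm}
Appendix~\ref{app:moment} contains the proof. Two three-point measures on a line can share four moments, and are then very close in MMD. Bending the line slightly moves each of them very little. After bending, however, a non-negative quartic vanishes exactly on each support, so the two measures can no longer be exchanged cheaply.

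\subsection{Insertion theorem \& Exact Metrics}
On the line, (\ref{eq:insert}) holds for a range of power kernels with no loss in the constants.
\begin{thm}\label{thm:insert}
Let $k$ be the power kernel on $\R$ of order $r\in(1,2)$, so that $\|\cdot\|$ is a multiple of the $\dot H^{(1+r)/2}$ seminorm. For every $1$-admissible pair $(f_0,f_1)$ and every $t\in(0,1)$ there is $f\in\calF$ satisfying (\ref{eq:insert}).
\end{thm}
The proof is in Appendix~\ref{app:insert}. We take $f$ of least norm between the two obstacles imposed by $f_0$ and $f_1$, and show that its Hamilton--Jacobi flow has no shocks for times in $[-t,1-t]$. One identity shows that the squared norm is convex along this flow. A second shows that the flow propagates the sign conditions of the obstacle problem, which bounds the norms at the two ends by $\|f_0\|$ and $\|f_1\|$.

The endpoint $r=1$ can be solved explicitly. Let $F_\mu$ be the distribution function of $\mu$, and define the tilted quantile function
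\[
x_\mu(s)=\inf\{x\in\R:\ F_\mu(x)+2x/\lambda\ge s\},\qquad s\in\R.
\]
\begin{thm}\label{thm:line}
Let $k$ be the power kernel on $\R$ of order $r\in(0,2)$, and let $\lambda>0$. Then $\sqrt{U_\lambda}$ is a metric on $\calP$ if and only if $r\ge1$. For $r=1$,
\begin{equation}\label{eq:closed}
U_\lambda(\mu,\nu)=\int_\R|x_\mu(s)-x_\nu(s)|^2\dd s,
\end{equation}
and $(\calP,\sqrt{U_\lambda})$ is isometric to a convex subset of $L^2(\R)$. In particular it is geodesic.
\end{thm}
The proof is in Appendix~\ref{app:line}. Formula (\ref{eq:closed}) is the cost of the monotone transport from $\mu+\frac2\lambda\mathrm{Leb}$ to $\nu+\frac2\lambda\mathrm{Leb}$. Thus penalizing by the energy distance is the same as adding a uniform background to both measures.

\subsection{Some Special Cases}
\textbf{The Gaussian kernel}: Combining the bounds gives the order of the exponent in the setting of~\cite{NJ}.
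\begin{cor}
Let $k$ be a Gaussian kernel on $\R^d$, $d\ge2$, or a finite positive combination of such kernels. Then
\[
c\log(1+\lambda^2)\le p^*(\lambda)-2\le C\log(1+\lambda^2)\qquad\text{for all }\lambda>0,
\]
where $C$ depends only on the bandwidths and weights, and $c>0$ may also depend on $d$.
\end{cor}
\begin{proof}
Normalize $k$ and apply Theorem~\ref{thm:upper}(ii) for the upper bound. For the lower bound use Theorem~\ref{thm:moment}(i) and (\ref{eq:quasi}) when $\lambda$ is large, and Theorem~\ref{thm:local} on the remaining bounded interval.
\end{proof}

\textbf{Mat\'ern kernels}: For $r>2$ we have $\int|\xi|^2S\dd\xi<\infty$, so the feature map is Lipschitz. Hence for $d\ge10$ some power of $U_\lambda$ is a metric when $r>2$, and none is when $r<2$.

\textbf{Slicing}: Take $r=1$. For measures on $\R^d$ with finite first moment, average $U_\lambda$ over their projections onto a uniformly random direction. By (\ref{eq:closed}) and the Cram\'er--Wold theorem, the result is the square of a Hilbertian metric. For empirical measures $x_\mu$ is piecewise linear, so each projection is evaluated exactly by sorting. By (\ref{eq:basic}), the expected squared distance from $\mu$ to its empirical measure on $n$ points is at most $\lambda\,\E|X-X'|/4n$, where $X,X'\sim\mu$ are independent.

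\section{Related Work}
The closest work is that of Manupriya, Nath and Jawanpuria~\cite{MNJ}, who study $U^{(1)}_\lambda$ on compact domains with plans of arbitrary mass. Their Corollary~4.2 states that this value equals the integral probability metric generated by the functions that are $1$-Lipschitz and have kernel norm at most $\lambda$. Theorem~\ref{thm:moment}(i) shows that this is false for the Gaussian kernel on a disc when $\lambda$ is large, because the value violates the triangle inequality. The integral probability metric is still a metric and a lower bound for the value. Our examples do not conflict with their duality theorem, which has two potentials.

Metric properties are known for entropy penalties~\cite{LMS,CPSV} and for total variation penalties~\cite{PR}. De Ponti, Sodini and Tamanini~\cite{DST} prove that the Hellinger--Kantorovich distance is a many-step infimal convolution of the Hellinger and Wasserstein distances. Gladin et al.~\cite{GDMZ} combine the Wasserstein and MMD metric tensors and study the resulting gradient flows. Sinkhorn divergences~\cite{Feydy} interpolate between OT and MMD in a different way. These results do not decide the triangle inequality for the static program (\ref{eq:U}).

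Several of our tools have precedents. That a small power of a quasi-metric is equivalent to a metric is classical~\cite{MS}; Claim~\ref{clm:power} is an exact version under a stronger hypothesis. Miller~\cite{Miller} proves a triangle inequality for separable quantum transport by inserting a dual variable, which is the same strategy as (\ref{eq:insert}). Theorem~\ref{thm:insert} is a relative of Ilmanen's lemma~\cite{Ilmanen,Bernard}, which inserts a $C^{1,1}$ function between a semiconvex and a semiconcave one but gives no bound on a Sobolev norm. The coordinate $s$ in (\ref{eq:closed}) is Minty's parametrization of a monotone graph~\cite{Minty}, and the binomial weights in Appendix~\ref{app:moment} are a standard way to match moments. Finally, minimizing $W_2$ over measures with prescribed first and second moments gives a metric on those moments~\cite{Gelbrich}. Our construction shows that this breaks down with four moments.

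\section{Conclusions}
MMD-regularized OT with the Gaussian kernel does define metrics, as conjectured in~\cite{NJ}, and the exponent can be chosen independently of the dimension. It cannot be the Hellinger--Kantorovich exponent, and for $d\ge2$ it must grow as the marginal constraints are tightened. Among power kernels on the line, the exact analogue holds precisely for $r\ge1$.

We have not classified all kernels or costs. For power kernels we do not know whether $p^*=2$ when $d=2$, or when $d=3$ and $r\le1$. We also do not know whether the dimension ten in Theorem~\ref{thm:moment}(ii) is optimal, or whether $p^*(\lambda)$ is bounded for the Gaussian kernel on the line.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $D=D_\lambda(\mu,\nu)$, $D_1=D_\lambda(\mu,\rho)$ and $D_2=D_\lambda(\rho,\nu)$. By symmetry it suffices to treat triples with $0<D_2\le D_1$.
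\begin{clm}\label{clm:power}
If $K\ge1$ and $D\le D_1+KD_2$ for all such triples, then $p^*\le2\log_2(1+K)$.
\end{clm}
\begin{proof}
Let $\theta=1/\log_2(1+K)\le1$. The function $z\mapsto(1+z^\theta)^{1/\theta}$ is concave and agrees with $1+Kz$ at $z=0$ and $z=1$. It is therefore at least $1+Kz$ on $[0,1]$. Taking $z=D_2/D_1$ gives $D^\theta\le D_1^\theta+D_2^\theta$.
\end{proof}

\textbf{Part (i).} Every plan satisfies $\|\pi_2-\pi_1\|_k\le L(\int|x-y|^2\dd\pi)^{1/2}$. The triangle and Cauchy--Schwarz inequalities then give $\sqrt\lambda\|\nu-\rho\|_k\le\sqrt{2+\kappa}\,D_2$. By (\ref{eq:basic}), Claim~\ref{clm:power} applies with $K=\sqrt{2+\kappa}$.

\textbf{Part (ii).} Represent a plan as the law of $(Z-V/2,Z+V/2)$. Its objective for the pair $(\mu,\nu)$ is $e+\frac\lambda2\|A\|^2+2\lambda\|B\|^2$, where
\[
e=\E|V|^2,\qquad A=m(\nu-\mu)-m(\pi_2-\pi_1),\qquad B=\tfrac12m(\mu+\nu-\pi_1-\pi_2).
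\]
Let $(Z_i,V_i)$, with quantities $e_i,A_i,B_i$, be optimal for $D_i$. If an infimum is not attained, use a minimizing sequence; this adds $o(1)$ to each estimate below.

Replacing $V_i$ by $0$ moves each marginal embedding by at most $L\sqrt{e_i}/2$. Hence $D_i\le(D_i^2-e_i)^{1/2}+(\kappa e_i/2)^{1/2}$. Since $D_i-(D_i^2-e_i)^{1/2}\ge e_i/2D_i$, we get
\begin{equation}\label{eq:e}
e_i\le2\kappa D_i^2 .
\end{equation}
Put $\bar D=D_1+D_2$ and $t_i=D_i/\bar D$. By (\ref{eq:basic}), $\bar D\le\sqrt{8\lambda}$. Define a plan for $(\mu,\nu)$ by taking $(Z,V)=(Z_i,V_i/t_i)$ with probability $t_i$. Its transport cost is $e=e_1/t_1+e_2/t_2$. We compare its residuals $A,B$ with
\[
A_0=A_1+A_2,\qquad B_0=t_1B_1+t_2B_2+\tfrac12\Delta,\qquad\text{where }\Delta=t_1m(\nu-\rho)-t_2m(\rho-\mu).
\]
Let $R_i^\pm(s)$ be the remainder in the first-order Taylor expansion of $s\mapsto\E\phi(Z_i\pm sV_i/2)$ at $0$. Then $\|(R_i^\pm)'(s)\|\le sL^2e_i/4$. The constant and linear terms cancel in the comparison, which leaves
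\begin{align*}
A-A_0&=\sum_i\big[(R_i^+-R_i^-)(1)-t_i(R_i^+-R_i^-)(1/t_i)\big],\\
B-B_0&=\sum_i\tfrac{t_i}2\big[(R_i^++R_i^-)(1)-(R_i^++R_i^-)(1/t_i)\big].
\end{align*}
We have $t_i\|R_i^\pm(1/t_i)-R_i^\pm(1)\|\le L^2e_i(1-t_i)/4t_i$ and $\|R_i^\pm(1)\|\le L^2e_i/8$. By (\ref{eq:e}), $\sum_ie_i(1-t_i)/t_i\le4\kappa\bar D^2t_1t_2$. Therefore $\|A-A_0\|\le3\kappa L^2\bar D^2t_1t_2$ and $\|B-B_0\|\le\kappa L^2\bar D^2t_1t_2$. Minkowski's inequality and $\bar D\le\sqrt{8\lambda}$ now give
\begin{equation}\label{eq:J0}
D\le\sqrt{J_0}+8\kappa^2\bar Dt_1t_2,\qquad J_0=e+\tfrac\lambda2\|A_0\|^2+2\lambda\|B_0\|^2 .
\end{equation}
With $\Gamma=t_1A_2-t_2A_1$,
\[
\|A_0\|^2=\sum_i\frac{\|A_i\|^2}{t_i}-\frac{\|\Gamma\|^2}{t_1t_2},\qquad
\|B_0\|^2\le\sum_i\frac{\|B_i\|^2}{t_i}+\frac{\|\Delta\|^2}{12t_1t_2}.
\]
The second relation is Cauchy--Schwarz with the weights $t_1^3,t_2^3,3t_1t_2$, which sum to one. Moreover $\frac13\|\Delta\|^2-\|\Gamma\|^2\le\frac12\|\Delta-\Gamma\|^2$, and by (\ref{eq:e})
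\[
\|\Delta-\Gamma\|\le L(t_1\sqrt{e_2}+t_2\sqrt{e_1})\le2L\sqrt{2\kappa}\,\bar Dt_1t_2 .
\]
It follows that
\[
J_0\le\sum_i\frac{D_i^2}{t_i}+\frac{\lambda\|\Delta-\Gamma\|^2}{4t_1t_2}\le\bar D^2(1+2\kappa^2t_1t_2).
\]
Since $\bar Dt_1t_2\le D_2$, (\ref{eq:J0}) gives $D\le D_1+(1+10\kappa^2)D_2$. Claim~\ref{clm:power} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
For a smooth function $f$ put
\[
g_f=\tfrac12|\nabla f|^2,\qquad h_f=\nabla f\cdot\nabla g_f,\qquad\calQ(f)=\|g_f\|^2+\inner{f,h_f}.
\]
Note that $a=1/S$ is continuous in all three cases of the theorem.
\begin{clm}\label{clm:Q}
There is a real function $f$ with $\hat f\in C_c^\infty(\R^d\setminus\{0\})$ and $\calQ(f)<0$.
\end{clm}
\begin{proof}
For a real trigonometric polynomial $P$, define $\bar\calQ(P)$ in the same way as $\calQ$, using the inner product $\sum_\xi a(\xi)\hat P(\xi)\overline{\hat P'(\xi)}$ of Fourier coefficients. Suppose $P$ has mean zero. Let $\chi\neq0$ be real with $\hat\chi\in C_c^\infty$, and put $\chi_R=\chi(\cdot/R)$ and $f=P\chi_R$. For large $R$ the spectrum of $f$ avoids the origin. The functions $g_f-g_P\chi_R^2$ and $h_f-h_P\chi_R^3$ have $L^2$ norm $O(R^{d/2-1})$ and spectrum in a fixed ball. By (\ref{eq:fourier}) and the continuity of $a$,
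\[
R^{-d}\calQ(f)\to\bar\calQ(P)\int\chi^4 .
\]
So it suffices to find $P$ of mean zero with $\bar\calQ(P)<0$.

In cases (a) and (b) take $P=\sin(\xi\cdot x)$. Then $g_P=\frac{|\xi|^2}4(1+\cos(2\xi\cdot x))$ and $h_P=-\frac{|\xi|^4}4(\sin(\xi\cdot x)+\sin(3\xi\cdot x))$, so
\[
\bar\calQ(P)=\tfrac{|\xi|^4}{32}\big(2a(0)+a(2\xi)-4a(\xi)\big).
\]
In case (a) the bracket tends to $-a(0)<0$ as $\xi\to0$. In case (b) it equals $(2^{1+r}-4)a(\xi)<0$.

In case (c) normalize $a(\xi)=|\xi|^{2s}$, where $s=(d+r)/2>2$. Take
\[
P=\cos x_2+\cos x_3+\alpha b\cos(Nx_1),\qquad b=\cos x_2-\cos x_3 .
\]
The parts of $g_P$ and $h_P$ that are linear in $\alpha$ are $\alpha g_1\cos(Nx_1)$ and $\alpha h_1\cos(Nx_1)$, where
\[
g_1=\sin^2x_2-\sin^2x_3,\qquad h_1=-3\sin^2x_2\cos x_2+3\sin^2x_3\cos x_3 .
\]
The mean of $g_1^2+bh_1$ is $\frac14-\frac34=-\frac12$. The quadratic parts of $g_P$ and $h_P$ have coefficients $O(\alpha^2N^2)$, and the cubic part of $h_P$ has coefficients $O(\alpha^3N^4)$. Terms of $\bar\calQ(P)$ that are odd in $\alpha$ vanish, by translating $x_1$ by $\pi/N$. Hence, as $N\to\infty$,
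\[
\bar\calQ(P)=-\big(\tfrac14+o(1)\big)\alpha^2N^{2s}+O\big(1+\alpha^2N^2+\alpha^4N^{2s+4}\big).
\]
For $\alpha=N^{-1-s/2}$ this tends to $-\infty$.
\end{proof}

Fix such an $f$ and write $g=g_f$, $h=h_f$. Define $\zeta$ by $\hat\zeta=a\hat f$. For a power kernel $\zeta$ is a Schwartz function. For an integrable kernel $\zeta\in L^1$ by Wiener's lemma: on a compact set where the Fourier transform of an $L^1$ function has no zero, its reciprocal agrees with the Fourier transform of an $L^1$ function. In both cases $\zeta$ has mass zero and $m(\zeta)=f$ up to a constant.

The differences $\phi(x)-\phi(y)$ span a dense subspace of $\calH$, because $\calH$ contains no non-zero constant. So there is a finitely supported $\tilde\zeta$ of mass zero such that $\tilde g=m(\tilde\zeta)$ satisfies
\[
c_1:=-\calQ(f)-\|g-\tilde g\|^2>0 .
\]
None of these choices, and none of the constants below, depends on $\lambda$.

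\textbf{The three measures.} Let $\eps=c_0\lambda/(1+\lambda)^2$ and $\theta=\eps/\lambda$, where $c_0$ is a small constant. For $|\tau|\le\eps$ the map $T_\tau=\mathrm{id}+\tau\nabla f$ is a diffeomorphism. Let $\eta=|\zeta|+|\tilde\zeta|$ have mass $M$, and put
\[
\rho=\frac{\eta+(T_\eps^{-1})_\#\eta+(T_{-\eps}^{-1})_\#\eta}{3M},\qquad
\mu_\pm=(T_{\pm\eps})_\#(\rho\pm\theta\zeta)\pm\theta(\zeta\mp\eps\tilde\zeta).
\]
For small $c_0$ we have $\theta\le1/3M$ and $\eps\le1$. Then $\rho\pm\theta\zeta\ge(T_{\pm\eps}^{-1})_\#\eta/3M$, and consequently $\mu_\pm\ge0$. Thus $\rho$, $\rho\pm\theta\zeta$ and $\mu_\pm$ all lie in $\calP$. The plans $(\mathrm{id},T_{\pm\eps})_\#(\rho\pm\theta\zeta)$ give
\begin{equation}\label{eq:Sigma}
U_\lambda(\rho,\mu_-)+U_\lambda(\rho,\mu_+)\le\Sigma:=4\eps^2\int g\dd\rho+\eps\theta\big(4\|f\|^2+2\eps^2\|\tilde g\|^2\big).
\end{equation}

\textbf{The dual pair.} The formula $F_\tau\circ T_\tau=f+\tau g$ defines the classical solution of $\partial_\tau F+\frac12|\nabla F|^2=0$ with $F_0=f$. All its derivatives are bounded for small $|\tau|$. Differentiating along a straight path from $x$ to $y$ shows that $F_\eps(y)-F_{-\eps}(x)\le|x-y|^2/4\eps$. The cubic Taylor polynomial of $F_\tau$ in $\tau$ is
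\[
G_\tau=f-\tau g+\tfrac12\tau^2h+\tau^3h_3,\qquad\text{with }\sup|F_\tau-G_\tau|\le C\tau^4 .
\]
Its coefficients are polynomials, without constant term, in $f$ and its derivatives. They are therefore band-limited Schwartz functions and lie in $\calF$. So $(G_{-\eps},G_\eps-2C\eps^4)$ is $2\eps$-admissible.

Insert this pair into Lemma~\ref{lem:dual}. In the integrals against the push-forward parts of $\mu_\pm$, replace $G$ by $F$ at a cost $O(\eps^4)$. This gives
\[
\frac{U_\lambda(\mu_-,\mu_+)}{4\eps}\ge2\eps\int g\dd\rho+2\theta\|f\|^2+\theta\sum_\pm\inner{G_{\pm\eps},\,f\mp\eps\tilde g-G_{\pm\eps}}-C\eps^4 .
\]
The sum equals $-\eps^2\inner{f,h}-2\eps^2\inner{g,g-\tilde g}+O(\eps^3)$. Since
\[
\inner{f,h}+2\inner{g,g-\tilde g}+\|\tilde g\|^2=\calQ(f)+\|g-\tilde g\|^2=-c_1,
\]
subtracting $2\Sigma/4\eps$ yields
\[
\frac{U_\lambda(\mu_-,\mu_+)-2\Sigma}{4\eps}\ge\theta\eps^2\big(c_1-C\eps(1+\lambda)\big)\ge\tfrac12c_1\theta\eps^2
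\]
for small $c_0$. Also $\Sigma\le C\eps\theta(1+\lambda)$. By (\ref{eq:quasi}) and (\ref{eq:Sigma}), $2^{p^*-2}\ge1+c\eps^2/(1+\lambda)$, which is the stated bound.\qed

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}
Fix a real Schwartz function $\chi$ with $|\chi|\le\chi(0)=1$ and spectrum in $\{|\xi|\le1/2\}$. Fix a ball around the origin, of radius at most one, on which $\chi^2\ge1/2$. Let $\omega$ be a smooth probability density on $\R^{d-2}$ supported in the ball of half that radius. If $d=2$, omit $\omega$.
\begin{clm}\label{clm:moment}
Let $q\in\{1,2\}$ and $\gamma\in(0,1]$. Suppose that
\begin{equation}\label{eq:hyp}
S\ge c_2>0\text{ on }\{|\xi|\le1\},\qquad\int|\xi_1|^{8+2\gamma}\,|\hat\omega(\xi_3,\dots,\xi_d)|^2S(\xi)\dd\xi\le C_2 .
\end{equation}
For small $\eps$ put $\ell=\eps^{3/\gamma}$ and $\lambda=(\ell^3\eps^2)^{-q}$. Then there are probability measures $\mu,\rho,\nu$ on the unit ball with
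\[
U_\lambda^{(q)}(\mu,\nu)\ge c\ell^q,\qquad U_\lambda^{(q)}(\mu,\rho)+U_\lambda^{(q)}(\rho,\nu)\le C\eps^q\ell^q .
\]
The constants depend on the kernel only through $c_2$ and $C_2$.
\end{clm}
\begin{proof}
Let $w_j=\binom5j/16$ for $0\le j\le5$, and define
\begin{align*}
\rho&=\sum_{j\text{ even}}w_j\,\delta_{(\ell j,0)}\otimes\omega,&\mu&=\sum_{j\text{ even}}w_j\,\delta_{(\ell j,\eps\ell j^2)}\otimes\omega,\\
\rho'&=\sum_{j\text{ odd}}w_j\,\delta_{(\ell j,0)}\otimes\omega,&\nu&=\sum_{j\text{ odd}}w_j\,\delta_{(\ell j,\eps\ell j^2)}\otimes\omega .
\end{align*}
The Fourier transform of $\rho-\rho'$ is $\frac1{16}(1-e^{-i\ell\xi_1})^5\hat\omega$. By (\ref{eq:fourier}) and (\ref{eq:hyp}), $\|\rho-\rho'\|_k\le C\ell^{4+\gamma}$, so that $\lambda\|\rho-\rho'\|_k^q\le C\eps^q\ell^q$. Moving the second coordinate by at most $25\eps\ell$ takes $\mu$ to $\rho$ and $\rho'$ to $\nu$. These two plans prove the upper bound.

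For the lower bound use the coordinates $s=x_1/\ell$ and $z=x_2/(\eps\ell)$, and the quartics
\[
P_0=(z-s^2)^2+\big((s-6)z+8s\big)^2,\qquad P_1=(z-s^2)^2+\big((s-9)z+23s-15\big)^2 .
\]
They vanish on the supports of $\mu$ and $\nu$ respectively. Since $s(s-2)(s-4)=((s-6)z+8s)-(s-6)(z-s^2)$, and similarly for $P_1$, Cauchy--Schwarz gives
\[
P_0\ge\frac{s^2(s-2)^2(s-4)^2}{1+(s-6)^2},\qquad P_1\ge\frac{(s-1)^2(s-3)^2(s-5)^2}{1+(s-9)^2}.
\]
Thus $P_0\ge c$ when $s$ is at distance at least $1/3$ from $\{0,2,4\}$, and $P_1\ge c$ when $s$ is at distance at least $1/3$ from $\{1,3,5\}$. We deduce that, for all $x,y\in\R^d$,
\begin{equation}\label{eq:cert}
\chi(x)^2\le C\Big[(P_0\chi^2)(x)+(P_1\chi^2)(y)+\ell^{-q}|x-y|^q\Big].
\end{equation}
Indeed, this is clear if $|x-y|\ge\ell/3$, or if $x_1/\ell$ is at distance at least $1/3$ from $\{0,2,4\}$. In the remaining case $P_1(y)\ge c$, and we use $\chi(x)^2\le2\chi(y)^2+C|x-y|^2$.

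As polynomials in $x$, both $P_i$ have coefficients $O(\ell^{-4}\eps^{-2})$. A monomial times $\chi^2$ is a Schwartz function with spectrum in the unit ball. Hence $\|\chi^2\|\le C$ and $\|P_i\chi^2\|\le C\ell^{-4}\eps^{-2}$. Now integrate (\ref{eq:cert}) against any plan $\pi$. Since $\int\chi^2\dd\mu\ge1/2$ and $\int P_0\chi^2\dd\mu=\int P_1\chi^2\dd\nu=0$, we obtain
\[
\tfrac12\le C\ell^{-4}\eps^{-2}\big(\|\pi_1-\mu\|_k+\|\pi_2-\nu\|_k\big)+C\ell^{-q}\int|x-y|^q\dd\pi .
\]
The objective of $\pi$ is therefore at least $c\min\{\lambda(\ell^4\eps^2)^q,\ell^q\}=c\ell^q$.
\end{proof}

\textbf{Part (i).} Choose $\gamma\in(0,1]$ with $10+2\gamma<n$. Then (\ref{eq:hyp}) holds, because $\hat\omega$ is square integrable and $(1+|(\xi_1,\xi_2)|)^{8+2\gamma-n}$ is integrable on $\R^2$. Every large $\lambda$ arises from some small $\eps$, and the ratio of the two bounds in Claim~\ref{clm:moment} is $c\eps^{-q}=c\lambda^{\gamma/(9+2\gamma)}$. The plans used for the upper bound live on the unit ball. The test functions used for the lower bound lie in $\calH$ itself, so that bound holds for non-negative $\pi$ of any finite mass.

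\textbf{Part (ii).} After absorbing a constant into $\lambda$, we have $S=S_\beta=(\beta^2+|\xi|^2)^{-(d+r)/2}$, with $\beta=0$ for the power kernel. Write $U_{\lambda,\beta}$ for the corresponding value, and $\mu^t$ for the image of $\mu$ under $x\mapsto tx$. By (\ref{eq:fourier}),
\[
U_{\lambda,\beta}(\mu^t,\nu^t)=t^2\,U_{\lambda t^{r-2},\,t\beta}(\mu,\nu).
\]
For $t\le1$ we have $S_\beta\le S_{t\beta}\le S_0$. Choose $\gamma\in(0,1]$ with $10+2\gamma<d+r$. The integral in (\ref{eq:hyp}) is finite for $S_0$: it converges at infinity as in part (i), and at the origin because $8+2\gamma>r$. So (\ref{eq:hyp}) holds for $S_{t\beta}$ uniformly in $t\le1$. As $t\to0$ the weight $\lambda t^{r-2}$ tends to infinity. Claim~\ref{clm:moment} then gives triples that violate (\ref{eq:quasi}) for any prescribed finite $p$.\qed

\section{Proof of insertion theorem}\label{app:insert}
Let $1<r<2$ and $N(z)=|z|^{-r}$. We use the standard description of homogeneous Sobolev spaces~\cite[section 1.3]{BCD}. The space $\calF$ consists of the locally absolutely continuous $f$ with $f'\in L^{2/(2-r)}$ and
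\begin{equation}\label{eq:gag}
\|f\|^2=c_r\iint N(x-y)\big(f'(x)-f'(y)\big)^2\dd x\dd y<\infty,
\end{equation}
and $C_c^\infty$ is dense in it modulo constants.

The reproducing property gives $|f(x)-f(y)|\le\|f\|\,|x-y|^{r/2}$. A sequence with bounded norms that is bounded at one point has a subsequence converging weakly and locally uniformly, and the norm is lower semicontinuous along it.

Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and let $\chi_R=\chi(\cdot/R)$. Rescaling the bound $\|\chi w\|\le C(\|w\|+|w(0)|)$ gives
\begin{equation}\label{eq:cut}
\|\chi_Rw\|\le C\big(\|w\|+R^{-r/2}|w(0)|\big),\qquad w\in\calF.
\end{equation}
Hence $\chi_Rw\to w$ weakly as $R\to\infty$.

Call $f\in\calF$ \emph{regular} if it is smooth and $f',f'',f'''$ are bounded. For regular $f$ and compactly supported $w\in\calF$, integration by parts in (\ref{eq:gag}) gives
\[
\inner{f,w}=\int w\,\Lambda f\dd x,\qquad\Lambda f(x)=2c_r\int N(h)\big(f''(x+h)-f''(x)\big)\dd h .
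\]

\subsubsection*{Two properties of the flow}
Suppose that $f\in\calF$ satisfies
\begin{equation}\label{eq:hess}
-K_1\le f''\le K_0,\qquad\text{where }0<K_0<\frac1t,\quad0<K_1<\frac1{1-t}.
\end{equation}
Write $v=f'$ and $u=f''$. For $\tau\in[-t,1-t]$ the map $T_\tau(x)=x+\tau v(x)$ is bi-Lipschitz, with derivative $J_\tau=1+\tau u$. Define $F_\tau$ by $F_\tau\circ T_\tau=f+\tau v^2/2$, so that $F_\tau'\circ T_\tau=v$. With $\Delta=v(x)-v(y)$, a change of variables shows that $F_\tau\in\calF$ and
\begin{equation}\label{eq:lagr}
\|F_\tau\|^2=c_r\iint N(x-y+\tau\Delta)\,\Delta^2J_\tau(x)J_\tau(y)\dd x\dd y .
\end{equation}

Let $f^\eps=f*\varphi_\eps$ be a mollification by a non-negative, even bump function. It is regular and satisfies (\ref{eq:hess}). Its flow satisfies $T^\eps_\tau\to T_\tau$ and $F_\tau^\eps\to F_\tau$ locally uniformly. In (\ref{eq:lagr}), $N(x-y)(\Delta^\eps)^2$ converges in $L^1(\R^2)$, and the remaining factor is uniformly bounded and converges almost everywhere. Therefore
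\begin{equation}\label{eq:conv}
\|F_\tau^\eps\|\to\|F_\tau\|\qquad\text{and}\qquad F^\eps_\tau\to F_\tau\text{ weakly}.
\end{equation}

\begin{clm}\label{clm:convex}
The function $\tau\mapsto\|F_\tau\|^2$ is convex on $[-t,1-t]$.
\end{clm}
\begin{proof}
By (\ref{eq:conv}) we may assume that $f$ is regular. Each $F_\tau$ is then regular and generates the same flow, so it suffices to compute the second derivative at $\tau=0$. By (\ref{eq:lagr}) it equals
\[
c_r\iint\Big[N''\Delta^4+2N'\Delta^3\big(u(x)+u(y)\big)+2N\Delta^2u(x)u(y)\Big]\dd x\dd y,
\]
where $N,N',N''$ are evaluated at $x-y$. Put $I=\iint N''\Delta^4\ge0$. Since $\partial_x\Delta=u(x)$ and $\partial_y\Delta=-u(y)$, integration by parts gives
\[
\iint N'\Delta^3u(x)=\iint N'\Delta^3u(y)=-\frac I4,\qquad\iint N\Delta^2u(x)u(y)=-\frac13\iint N'\Delta^3u(y)=\frac I{12}.
\]
These steps are justified by $|\Delta|\le C\min\{1,|x-y|\}$. Indeed, all the integrands, and the primitives $N'\Delta^4$ and $N\Delta^3u(y)$, are bounded by the integrable function $CN\Delta^2$, and the primitives tend to zero on the diagonal. The second derivative is thus $c_rI/6\ge0$.
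\end{proof}

\begin{clm}\label{clm:sign}
If $f$ is regular and $-t\le\tau\le0$, then $(\Lambda F_\tau)\circ T_\tau\ge J_\tau^{-1-r}\Lambda f$ everywhere.
\end{clm}
\begin{proof}
Fix $x$. Let $\bar u(h)=(v(x+h)-v(x))/h$ and $\Theta(z)=(1+\tau z)^{-r}$. Since $F_\tau''\circ T_\tau=u/J_\tau$, a change of variables gives
\[
\Lambda F_\tau(T_\tau x)=\frac{2c_r}{J_\tau(x)}\int N(h)\big(u(x+h)-u(x)\big)\Theta(\bar u(h))\dd h .
\]
Substitute $u(x+h)=\bar u(h)+h\bar u'(h)$ and integrate the term containing $\bar u'$ by parts. The boundary terms vanish at infinity because $r>1$, and at zero because $r<2$. We obtain
\[
\Lambda F_\tau(T_\tau x)=\frac{2c_r}{J_\tau(x)}\int N(h)\Big[\big(\bar u(h)-u(x)\big)\Theta(\bar u(h))+(r-1)\int_{u(x)}^{\bar u(h)}\Theta(z)\dd z\Big]\dd h .
\]
For $\tau=0$ this reads $\Lambda f(x)=2rc_r\int N(h)(\bar u(h)-u(x))\dd h$. For $\tau\le0$ the function $\Theta$ is non-decreasing on $[-K_1,K_0]$. So the bracket is at least $r(\bar u(h)-u(x))\Theta(u(x))$, whatever the sign of $\bar u(h)-u(x)$. As $\Theta(u(x))=J_\tau(x)^{-r}$, the claim follows.
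\end{proof}

\subsubsection*{The obstacle problem}
The theorem is invariant under $(f_0,f_1,f,t)\mapsto(-f_1,-f_0,-f,1-t)$, and we use this symmetry twice below.

\textbf{Step 1: reduction.} Mollifying both $f_i$ preserves admissibility and does not increase their norms. The same holds for subtracting a constant $\eta>0$ from $f_1$. Any $f$ satisfying (\ref{eq:insert}) lies between $f_1$ and $f_0$, so (\ref{eq:insert}) passes to the limit by compactness. We may therefore assume that the $f_i$ are regular, that $|f_i''|\le M$, and that $(f_0,f_1+\eta)$ is $1$-admissible. Put
\[
\overline f(z)=\inf_x\Big\{f_0(x)+\frac{|z-x|^2}{2t}\Big\},\qquad\underline f(z)=\sup_y\Big\{f_1(y)-\frac{|y-z|^2}{2(1-t)}\Big\}.
\]
The first line of (\ref{eq:insert}) says exactly that $\underline f\le f\le\overline f$. These obstacles are Lipschitz, and $f_1\le\underline f\le\overline f-\eta\le f_0-\eta$. Taking second differences in their definitions gives, in the sense of distributions,
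\[
\overline f''\le\frac M{1+tM}<\frac1t,\qquad\underline f''\ge-\frac M{1+(1-t)M}>-\frac1{1-t}.
\]
The $f_i'$ are Lipschitz and lie in $L^{2/(2-r)}$, so they tend to zero at infinity. Hence $f_0-\overline f$ and $\underline f-f_1$ also tend to zero, and $(f_0+f_1)/2$ lies between the obstacles outside a compact set. Patching it with a smooth function that lies between them on a larger compact set shows that some element of $\calF$ lies between the obstacles.

\textbf{Step 2: some minimizer of $\|f\|$ subject to $\underline f\le f\le\overline f$ satisfies (\ref{eq:hess}).} Choose $K_0,K_1$ as in (\ref{eq:hess}) such that $(\overline f+\delta x^2)''\le K_0$ and $(\underline f-\delta x^2)''\ge-K_1$ for all small $\delta>0$. Let $f$ minimize the norm between these two relaxed obstacles.

The distribution $\zeta:w\mapsto\inner{f,w}$ is non-negative on the open set where $f$ is strictly below the upper obstacle. It is non-positive on the open set where $f$ is strictly above the lower one. These sets cover $\R$, so $\zeta$ is a Radon measure carried by the contact points. Since $f$ grows sublinearly, $\zeta$ has compact support. Testing with $\chi_R$ and using (\ref{eq:cut}) shows that it has mass zero. By density, $f=-\frac12|\cdot|^r*\zeta$ up to a constant. In particular $f'$ and $f''$ tend to zero at infinity.

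Let $\tilde f-K_0x^2/2$ be the concave envelope of $f-K_0x^2/2$, and put $w=\tilde f-f\ge0$. Then $\tilde f\le\overline f+\delta x^2$, so $\tilde f$ is a competitor. For large $|x_0|$, the parabola with second derivative $K_0$ that is tangent to $f$ at $x_0$ lies above $f$. This follows from the H\"older bound far from $x_0$, and from the smallness of $f''$ near $x_0$. So $w$ has compact support, and $w'\in L^2$.

The measure $\tilde f''$ is at most $K_0$ everywhere and equals $K_0$ on $\{w>0\}$. Writing $\nabla_hg=g(\cdot+h)-g$, we get for every $h$
\[
\int\nabla_h\tilde f'\;\nabla_hw'\dd x=\int w\,\big[\tilde f''(\cdot+h)+\tilde f''(\cdot-h)-2\tilde f''\big]\le0 .
\]
Hence $\|\nabla_hf'\|_{L^2}^2\ge\|\nabla_h\tilde f'\|_{L^2}^2+\|\nabla_hw'\|_{L^2}^2$. Integrating against $N(h)$ shows that $\tilde f\in\calF$ and $\|f\|^2\ge\|\tilde f\|^2+\|w\|^2$. Minimality forces $w=0$, that is, $f''\le K_0$. By symmetry $f''\ge-K_1$.

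The norms of these minimizers are at most the minimal norm for $\delta=0$, which is finite by Step~1. A subsequential limit as $\delta\to0$ is therefore a minimizer for $\delta=0$, and it satisfies (\ref{eq:hess}). From now on $f$ denotes this limit. As above, $\zeta=\inner{f,\cdot}$ is a Radon measure, and its negative part $\zeta_-$ is carried by $\{f=\overline f\}$.

\textbf{Step 3: comparison at the endpoints.} Put $w=f_0-F_{-t}\in\calF$. Since $f\le\overline f$,
\[
F_{-t}(T_{-t}x)=f(x)-\tfrac t2v(x)^2\le f_0(T_{-t}x),
\]
so $w\ge0$. Suppose that $f(x)=\overline f(x)$, and let $x'$ attain the infimum that defines $\overline f(x)$. The parabola $f_0(x')+|\cdot-x'|^2/2t$ touches $f$ from above at $x$. This gives $x'=T_{-t}x$ and $w(x')=0$. Thus $w\circ T_{-t}$ vanishes $\zeta_-$-almost everywhere.

Now $\Lambda f^\eps=\zeta*\varphi_\eps\ge-\zeta_-*\varphi_\eps$, and $J^\eps_{-t}$ is bounded away from zero uniformly in $\eps$. Claim~\ref{clm:sign} gives
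\[
\inner{F^\eps_{-t},\chi_Rw}=\int\big[(\chi_Rw)\,\Lambda F_{-t}^\eps\big]\circ T_{-t}^\eps\;J^\eps_{-t}\dd x\ge-C\int\big[(\chi_Rw)\circ T^\eps_{-t}\big](\zeta_-*\varphi_\eps)\dd x .
\]
For fixed $R$ the functions $(\chi_Rw)\circ T_{-t}^\eps$ converge uniformly and are supported in a common compact set. The last integral therefore tends to $\int(\chi_Rw)\circ T_{-t}\dd\zeta_-=0$. By (\ref{eq:conv}), $\inner{F_{-t},\chi_Rw}\ge0$, and letting $R\to\infty$ gives $\inner{F_{-t},w}\ge0$. Hence $\|f_0\|^2=\|F_{-t}+w\|^2\ge\|F_{-t}\|^2$. By symmetry $\|f_1\|^2\ge\|F_{1-t}\|^2$.

Finally, Claim~\ref{clm:convex} gives
\[
\|f\|^2\le(1-t)\|F_{-t}\|^2+t\|F_{1-t}\|^2\le(1-t)\|f_0\|^2+t\|f_1\|^2,
\]
which completes the proof.\qed

\section{Proof of Theorem~\ref{thm:line}}\label{app:line}
The case $r<1$ is Theorem~\ref{thm:local}(b). The case $r>1$ follows from Theorem~\ref{thm:insert} and the argument after (\ref{eq:insert}). Let $r=1$. Then $\|f\|^2=\int(f')^2$, and $m(\mu-\nu)'=F_\nu-F_\mu$.

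First let $\mu,\nu$ have compact support, and write $x_0=x_\mu$ and $x_1=x_\nu$. The functions $x_i$ and $u_i(s)=s-2x_i(s)/\lambda$ are non-decreasing and Lipschitz. Each $x_i$ maps onto $\R$, and each $u_i$ increases from $0$ to $1$. The difference $\Delta=x_1-x_0$ has compact support. Put
\[
\bar u=\tfrac12(u_0+u_1)=u_0-\Delta/\lambda=u_1+\Delta/\lambda,
\]
and define a plan and two potentials by
\[
\pi=(x_0,x_1)_\#\mathrm{d}\bar u,\qquad f_i(x_i(s))=\int_{-\infty}^s\Delta\dd x_i .
\]
For $x\in\R$, the largest $s$ with $x_0(s)=x$ is $F_\mu(x)+2x/\lambda$. At this $s$ we have $F_\mu(x)=u_0(s)$ and $F_{\pi_1}(x)=\bar u(s)$, and also $f_0'(x)=\Delta(s)$ for almost every $x$. The same reasoning applies to $x_1$. Therefore, up to constants,
\begin{equation}\label{eq:kkt}
\lambda\,m(\pi_1-\mu)=f_0,\qquad\lambda\,m(\nu-\pi_2)=f_1,\qquad\|f_i\|^2=\int\Delta^2\dd x_i .
\end{equation}
The objective of $\pi$ in (\ref{eq:U}) is thus
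\[
\int\Delta^2\Big(\mathrm{d}\bar u+\frac{\mathrm{d}x_0+\mathrm{d}x_1}\lambda\Big)=\int\Delta^2\dd s .
\]
Next consider $f_1(x_1(s))-f_0(x_0(s'))-\frac12(x_1(s)-x_0(s'))^2$. It vanishes at $s=s'$. Its derivative in $s$ is $(x_0(s')-x_0(s))x_1'(s)$, which is non-negative for $s<s'$ and non-positive for $s>s'$. So $(f_0,f_1)$ is $1$-admissible, with equality on the support of $\pi$. By (\ref{eq:kkt}) its value in Lemma~\ref{lem:dual} is $\int\Delta^2\dd\bar u+(\|f_0\|^2+\|f_1\|^2)/\lambda$, which is the objective of $\pi$. This proves (\ref{eq:closed}) for compact supports.

For general $\mu\in\calP$, let $\mu_n$ be $\mu$ conditioned on $[-n,n]$. Then $\mu_n\to\mu$ in MMD and $x_{\mu_n}\to x_\mu$ uniformly. By (\ref{eq:basic}) and the compact case, $x_{\mu_n}-x_{\delta_0}$ is Cauchy in $L^2$. Hence (\ref{eq:closed}) passes to the limit, and $\mu\mapsto x_\mu-x_{\delta_0}$ is an isometry into $L^2(\R)$.

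The functions $x_\mu$, $\mu\in\calP$, are exactly the non-decreasing functions $x$ for which $u(s)=s-2x(s)/\lambda$ is a distribution function with $\int|s|^{1/2}\dd u<\infty$. The measure is recovered as $\mu=x_\#\mathrm{d}u$. This set of functions is convex.\qed

\begin{thebibliography}{99}
\bibitem{BCD} H.~Bahouri, J.-Y.~Chemin, and R.~Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.
\bibitem{Bernard} P.~Bernard. Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova}, 124, 2010.
\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X.~Vialard. An interpolating distance between optimal transport and Fisher--Rao metrics. \emph{Found. Comput. Math.}, 18, 2018.
\bibitem{DST} N.~De Ponti, G.~E.~Sodini, and L.~Tamanini. The infimal convolution structure of the Hellinger--Kantorovich distance. arXiv:2503.12939, 2025.
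\bibitem{Feydy} J.~Feydy, T.~S\'ejourn\'e, F.-X.~Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{AISTATS}, 2019.
\bibitem{Gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 147, 1990.
\bibitem{GDMZ} E.~Gladin, P.~Dvurechensky, A.~Mielke, and J.-J.~Zhu. Interaction-force transport gradient flows. In \emph{NeurIPS}, 2024. arXiv:2405.17075.
\bibitem{Ilmanen} T.~Ilmanen. The level-set flow on a manifold. \emph{Proc. Sympos. Pure Math.}, 54, 1993.
\bibitem{LMS} M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211, 2018.
\bibitem{MS} R.~A.~Mac\'ias and C.~Segovia. Lipschitz functions on spaces of homogeneous type. \emph{Adv. Math.}, 33, 1979.
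\bibitem{MNJ} P.~Manupriya, J.~S.~Nath, and P.~Jawanpuria. MMD-regularized unbalanced optimal transport. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2011.05001.
\bibitem{Miller} T.~Miller. Metricity of separable quantum optimal transport with the Hilbert--Schmidt cost. arXiv:2609.03769, 2026.
\bibitem{Minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem{NJ} J.~S.~Nath and P.~Jawanpuria. Statistical optimal transport posed as learning kernel mean embedding. In \emph{NeurIPS}, 2020. arXiv:2002.03179.
\bibitem{PR} B.~Piccoli and F.~Rossi. Generalized Wasserstein distance and its application to transport equations with source. \emph{Arch. Ration. Mech. Anal.}, 211, 2014.
\bibitem{SSGF} D.~Sejdinovic, B.~Sriperumbudur, A.~Gretton, and K.~Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.}, 41, 2013.
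\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\end{thebibliography}

\end{document}
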